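# A Short Proof That Lower Semicontinuous Solution Maps of Linear Complementarity Problems Are Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung [4] showed that, for an arbitrary fixed square matrix, the solution map of the linear complementarity problem is Lipschitz on its domain exactly when it is lower semicontinuous relative to that domain. We give a short, self-contained proof, which uses only the elimination of variables from linear inequalities and a rescaling. The nondegeneracy of the matrix, on which the original proof depends, is not needed. We derive it from lower semicontinuity by a brief separate argument.

## 1. Introduction

Fix a matrix $M\in\mathbb R^{n\times n}$. For $q\in\mathbb R^n$, let $S_M(q)$ be the set of solutions $x\in\mathbb R^n$ of the linear complementarity problem

$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

Put $I=\{1,\dots,n\}$. A vector $x$ solves (1.1) if and only if, for some $\alpha\subseteq I$, it solves the linear system

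$$x\ge0,\quad Mx+q\ge 0,\quad (Mx+q)_i=0\ \ (i\in\alpha),\quad x_j=0\ \ (j\in I\setminus\alpha). \tag{1.2}$$

The vectors $q$ for which (1.2) is solvable form the complementarity cone $K_\alpha$. It is generated by the columns $-M^i$ of $-M$ with $i\in\alpha$ and the unit vectors $e_j$ with $j\notin\alpha$. The union of these cones is $\operatorname{Dom}S_M=\{q: S_M(q)\ne\emptyset\}$.

Phung [4, Theorem 3.1] proved that lower semicontinuity and Lipschitz continuity of $S_M$ on this domain are equivalent for every $M$. His proof first shows that lower semicontinuity forces $M$ to be nondegenerate, so that the solution sets are finite. Robinson's upper Lipschitz theorem [6] then leads to a local two-sided estimate, which compactness extends along segments. Finally, a metric inequality for polyhedral cones from [5] is used to pass from one $K_\alpha$ to another.

The closest general result is due to Gowda and Sznajder [1], who proved the equivalence for polyhedral multifunctions with convex domain; see also [7]. It could replace the first steps of Phung's proof. The passage between cones would remain, however, because $\operatorname{Dom}S_M$ need not be convex (Remark 3.1). Lee and Pham [2] obtained local Hölder estimates for lower semicontinuous semialgebraic maps with closed graph and locally closed domain, using the Tarski–Seidenberg theorem and a Łojasiewicz inequality.

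In Sec. 3 we prove Phung's equivalence without any of the steps of his proof, and without an error bound of Hoffman type. We consider the differences $p-q$ for which some solution at $p$ is at distance more than $1$ from the nonempty set $S_M(q)$. Lower semicontinuity keeps these differences away from the origin, and rescaling finishes the proof. As in [2], we work with a class of sets that is stable under projection, but only linear inequalities occur here. Sec. 2 gives a short proof of the other result of [4], on nondegeneracy. The two sections are independent.

Throughout, $\|\cdot\|$ is the maximum norm and $B=[-1,1]^n$ is its unit ball. The choice of norm affects only the size of Lipschitz constants. We write $M_\alpha$ for the principal submatrix indexed by $\alpha$, with $\det M_\emptyset=1$, and call $M$ *nondegenerate* if $\det M_\alpha\neq0$ for all $\alpha\subseteq I$.

A set-valued map $F$ is *Lipschitz on its domain* if, for some $L\geq 0$, the Hausdorff distance $H$ satisfies

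$$H(F(p),F(q))\le L\|p-q\|\qquad\text{for all }p,q\in\operatorname{Dom}F. \tag{1.3}$$

It is *lower semicontinuous* (l.s.c.) if, whenever $x\in F(p)$ and $q^m\to p$ with $q^m\in\operatorname{Dom}F$, there are $y^m\in F(q^m)$ with $y^m\to x$. As in [4], this notion is relative to the domain.

## 2. Degeneracy of $M$ Rules Out Lower Semicontinuity of $S_M$

The following is Theorem 2.1 of [4]. We keep Phung's idea of building two solutions from a minimal singular principal submatrix. A comparison of dimensions replaces his case distinction and cofactor computation.

**Theorem 2.1.** *Let $M\in\mathbb R^{n\times n}$. If $M$ is degenerate, then $S_M$ is not l.s.c.*

*Proof.* Let $\alpha$ be minimal with $\det M_\alpha=0$. Take $v\ne0$ that vanishes outside $\alpha$ and has $(Mv)_i=0$ for $i\in\alpha$, scaled so that $\max_i v_i=1$. Put $\bar x=\sum_{i\in\alpha}e_i$ and $x'=\bar x-v$. Then $x'\ge0$, and the support $\beta$ of $x'$ is a proper subset of $\alpha$.

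Set $\bar q_i=-(M\bar x)_i$ for $i\in\alpha$. For $j\notin\alpha$, take $\bar q_j$ so large that $(M\bar x+\bar q)_j$ and $(Mx'+\bar q)_j$ are both positive. Then $\bar x,x'\in S_M(\bar q)$ and $\bar q\in K_\alpha\cap K_\beta$.

For any $\gamma\subseteq I$, the generators of $K_\gamma$ have determinant $\pm\det M_\gamma$. Thus $K_\alpha$ spans a proper subspace $V$, while $K_\beta$ spans $\mathbb R^n$. Choose $d\in K_\beta\setminus V$. The points $q^m=\bar q+d/m$ lie in $K_\beta\setminus V\subset\operatorname{Dom}S_M$ and converge to $\bar q$.

Suppose that $x^m\in S_M(q^m)$ and $x^m\to\bar x$. For large $m$ we have $x_i^m>0$ for $i\in\alpha$ and $(Mx^m+q^m)_j>0$ for $j\notin\alpha$. Complementarity then gives $q^m\in K_\alpha\subset V$, a contradiction. ∎

## 3. Lower Semicontinuity of $S_M$ Is Equivalent to Lipschitz Continuity

We now come to the main theorem.

**Theorem 3.1.** *For every $M\in\mathbb R^{n\times n}$, the map $S_M$ is l.s.c. if and only if it is Lipschitz on $\operatorname{Dom}S_M$.*

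A *polyhedron* is the solution set of finitely many inequalities $f(z)\le0$ with $f$ affine. We call a set *polyhedral* if it is a finite union of polyhedra. Polyhedral sets are closed, and their Cartesian products are polyhedral. We need two further standard facts, whose proofs we include. The first is Fourier–Motzkin elimination [8, Sec. 12.2].

**Lemma 3.1.** *If $P,Q\subset\mathbb R^k$ are polyhedral and $T:\mathbb R^k\to\mathbb R^l$ is linear, then $T(P)$ and the closure $\operatorname{cl}(P\setminus Q)$ are polyhedral.*

*Proof.* For the first assertion we may assume that $P$ is a polyhedron. Then $T(P)$ is obtained by eliminating the coordinates of $z$, one at a time, from the system $w=Tz$, $z\in P$. To eliminate a coordinate, keep the inequalities that do not involve it, and require each of its lower bounds to be at most each of its upper bounds. The result is again a finite system of nonstrict affine inequalities.

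A point lies in $P\setminus Q$ exactly when it belongs to one of the polyhedra of $P$ and violates some defining inequality of each polyhedron of $Q$. So $P\setminus Q$ is a finite union of sets $\{z: Az\le a,\ Cz<c\}$, with the inequalities read componentwise. If such a set contains a point $z^0$, its closure is the polyhedron $\{z:Az\le a,\ Cz\le c\}$. Indeed, for $z$ in this polyhedron and $0<t\le1$, the point $(1-t)z+tz^0$ lies in the set. ∎

*Proof of Theorem 3.1.* Write $S=S_M$ and $D=\operatorname{Dom}S_M$. If $S$ is Lipschitz, then $\operatorname{dist}(x,S(q))\le L\|p-q\|$ for $x\in S(p)$ and $q\in D$, so $S$ is l.s.c.

Conversely, let $S$ be l.s.c. The graph $G=\{(q,x):x\in S(q)\}$ is polyhedral by (1.2), and hence so is its projection $D$. The subsets

$$P=\{(p,x,q): x\in S(p),\ q\in D\},\qquad Q=\{(p,x,q): x\in S(q)+B\}$$

of $\mathbb R^{3n}$ are polyhedral too: $P=G\times D$, and $Q$ is the image of $\mathbb R^n\times G\times B$ under $(p,(q,y),v)\mapsto(p,y+v,q)$. By Lemma 3.1, the set

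$$E=\{p-q:\ (p,x,q)\in\operatorname{cl}(P\setminus Q)\}$$

is polyhedral, and therefore closed.

We claim that $0\notin E$. Otherwise some sequence $(p^m,x^m,q^m)\in P\setminus Q$ converges to a point $(p,x,p)$. Since $P$ is closed, $x\in S(p)$. Lower semicontinuity provides $y^m\in S(q^m)$ with $y^m\to x$. Then $\|x^m-y^m\|\le1$ for large $m$, so $(p^m,x^m,q^m)\in Q$, a contradiction.

Consequently $E\cap\delta B=\emptyset$ for some $\delta>0$. Every point of $P$ with $\|p-q\|\le\delta$ therefore lies in $Q$, that is,

$$S(p)\subset S(q)+B\qquad\text{whenever }p,q\in D,\ \|p-q\|\le\delta. \tag{3.1}$$

By (1.1), $S(tq)=tS(q)$ for all $t>0$. Given distinct $p,q\in D$, apply (3.1) to $tp$ and $tq$ with $t=\delta/\|p-q\|$, and divide by $t$. This gives

$$S(p)\subset S(q)+\delta^{-1}\|p-q\|\,B .$$

Exchanging $p$ and $q$, we obtain (1.3) with $L=1/\delta$. ∎

*Remark 3.1.* The domain of an l.s.c. solution map can be nonconvex. Take

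$$M=\begin{pmatrix}1&0\\1&-1\end{pmatrix},\qquad r=\max\{-q_1,0\}.$$

Then $S_M(q)=\{(r,0),(r,q_2+r)\}$ if $q_2+r\ge0$, and $S_M(q)=\emptyset$ otherwise. This map is l.s.c., and its domain contains $(-1,-1)$ and $(1,0)$ but not their midpoint.

*Remark 3.2.* The proof of Theorem 3.1 uses only that $G$ is polyhedral and invariant under positive scaling. The equivalence therefore holds for every set-valued map between finite-dimensional spaces whose graph is a finite union of polyhedral convex cones. The scaling assumption cannot simply be dropped, even for a connected domain (a case suggested in [2, Remark 3.1]). By [3, Example 2.2], the continuous function $(s,t)\mapsto st$ on $(\mathbb R\times\{-1,1\})\cup(\{0\}\times[-1,1])$ has a polyhedral graph but is not Lipschitz.
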